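# A Sharp Mobility Threshold for the Crystal Surface PDHG Method in Dimensions Two to Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Craig, Liu, Lu, Marzuola, and Wang compute weighted $H^{-1}$ gradient flows of the total variation by a primal dual hybrid gradient (PDHG) method. Their convergence analysis is one dimensional and assumes that the mobility $M$ and its reciprocal are integrable. We determine how far it extends, for one time step of the spatially continuous method. In dimensions $d=2,3,4$, for integrable $M$ and bounded $H^1$ data, we prove that $O(\varepsilon^{-3/2})$ iterations give objective error $\varepsilon$, provided $1/M\in L^{q_d}$, where $q_d=1,3,\infty$, respectively. No smaller exponent suffices. For the Wasserstein mobility $M(h)=h+1$, we construct data with $1/M\in L^q$ for all $q<q_d$ for which the exact step removes almost all of the objective, while no iterate removes more than a small fraction of it. The cause is a Lavrentiev gap between $BV$ and every $L^p$ with $p>d/(d-1)$. Above the threshold, we find the sharp power of $\|1/M\|_q$ in the number of iterations needed for a fixed accuracy. Finally, for the exponential mobility regularized at scale $\alpha$, in dimensions two and three, we give data bounded in $C^\infty$ that require $\alpha^{-d/2+o(1)}$ iterations.

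**AMS subject classifications.** 49J45, 49M29, 65K10, 46E35

## 1. Introduction

The height $h$ of a relaxing crystal surface with facets is formally described by

$$\partial_t h=\Delta e^{-\Delta_1h},\qquad \Delta_1h=\nabla\cdot\frac{\nabla h}{|\nabla h|};$$

see [11]. Craig, Liu, Lu, Marzuola, and Wang [8] regard this equation as a gradient flow of the total variation in an $H^{-1}$ norm weighted by a mobility $M(h)$. They discretize in time by freezing the mobility at $M=M(h^n)$:

$$h^{n+1}=\operatorname*{arg\,min}_h\Phi(h),\qquad \Phi(h):=\|h\|_{TV}+\frac1{2\tau}\|h-h^n\|_{H^{-1}_M}^2. \tag{1.1}$$

Their framework admits any nonnegative, integrable mobility. Two examples are

$$M_\alpha(h)=e^{-\varphi_\alpha*\Delta_1h}\qquad\text{and}\qquad M(h)=h+1, \tag{1.2}$$

where $\varphi_\alpha$ is a mollifier. The first regularizes the crystal surface equation, and the second gives a linearized scheme for the 2-Wasserstein gradient flow.

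The minimizer in (1.1) is computed in [8] by the PDHG method [5], with an $\dot H^1$ penalization of the primal variable, following Jacobs, Léger, Li, and Osher [10]. The method is defined in every dimension, but is analyzed only in one. There, if $M$ and $1/M$ are integrable and $\nabla h^n\in BV$, it reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, with a constant that grows linearly in $\|1/M\|_1$ [8, Theorem 3.4]. Since physical surfaces are two dimensional, and Wasserstein flows are of interest in all dimensions, it is natural to ask whether the restriction comes from the proof or from the method.

We show that the answer is governed by the exponent

$$q_d:=\frac d{4-d},\qquad\text{that is,}\qquad q_2=1,\quad q_3=3,\quad q_4=\infty .$$

Fix $d\in\{2,3,4\}$ and $\tau>0$. Let $h^n$ range over a fixed, sufficiently large ball of $H^1\cap L^\infty$, and let $M$ range over integrable mobilities with $\|1/M\|_q\le L$. Set $\gamma=1/q_d-1/q$. With the best admissible constant step sizes, the worst case number of iterations needed to bring the objective error down to $1/2$ behaves as follows as $L\to\infty$ (Theorems 2.1 and 2.3).

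| integrability of $1/M$ | number of iterations |
|---|---|
| $q>q_d$ | $L^{1/(2\gamma)+o(1)}$ |
| $q=q_d$ | between $\exp(cL^{1/31})$ and $\exp(c'L^4)$ |
| $q<q_d$ | infinite |

In particular, the hypotheses of the quantitative theorem in [8] still give convergence in two dimensions, although the constant is no longer polynomial in $\|1/M\|_1$. In three dimensions they do not give convergence at all. These lower bounds use the mobility $h+1$. For the crystal mobility $M_\alpha$, the method converges for each fixed $\alpha$. However, in dimensions two and three, it may need $\alpha^{-d/2+o(1)}$ iterations on data that converge in $C^\infty$ as $\alpha\to0$ (Theorem 2.4).

All of the lower bounds come from one construction. We arrange a sequence of interlocking combs, shrinking to a point, and separate them by thin layers of low mobility. Mass moves cheaply within each comb. A change of height on the teeth of one comb is cheap in total variation if the teeth of the next comb move with them. The second comb must then change height at its other end, which involves the third comb, and so on. The infinite sequence of displacements costs almost nothing, while stopping at any finite stage costs almost as much as never starting. The iterates lie in $H^1$, and so cannot follow the sequence to its end.

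Our upper bounds use the approximation strategy of [10, 8]. Chizat [7] applied this strategy to gradient methods on spaces of measures and proved matching lower bounds. In his setting the optimal value is approached by regular competitors, which is the property that fails here. Lavrentiev gaps caused by degenerate weights are classical; see Chiadò Piat and Serra Cassano [6] and Zhikov [12], as well as [1] for more recent examples. From this literature we borrow the idea of detecting a gap by a dual field, for which integration by parts fails at a singular point. Those examples rest on the failure of smooth functions to be dense in a Sobolev space. Here the weighted Sobolev space is by definition a completion of smooth functions, and the gap comes from the interaction of its dual with $BV$. At the threshold, we exclude a gap by proving that $h^{n+1}$ is bounded. That an $L^d$ subgradient of the total variation forces boundedness was shown by Bredies, Iglesias, and Mercier [3]. Their bound depends on the equi-integrability of the subgradient, and we use the equation for the chemical potential to obtain a bound in terms of norms alone.

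In section 2, we recall the method and state our theorems. In section 3, we prove convergence. In section 4, we construct the combs, and in section 5, we realize them with each of the mobilities in (1.2).

Several questions remain open. We do not determine the correct power of $L$ at $q=q_d$, and we do not claim that our powers of $\varepsilon$ or $\alpha$ are optimal. It would also be interesting to know which side of the gap is selected by finite difference discretizations, which we do not treat.

## 2. The PDHG method and its convergence properties

### 2.1. Definition of the method

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $d'=d/(d-1)$. Heights have mean zero, and $\dot H^1$ denotes the mean zero functions in $H^1$, with norm $\|\nabla h\|_2$. Given $M\in L^1$ with $M>0$ a.e., and $\psi\in L^1$, set

$$\|f\|_{H^1_M}^2=\int M|\nabla f|^2,\qquad \|\psi\|_{H^{-1}_M}=\sup\Big\{\int\psi f:\ f\in C^\infty,\ \|f\|_{H^1_M}\le1\Big\}.$$

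Since $M\in L^1$, mollification shows that Lipschitz test functions may also be used. For $h^n\in BV$, the functional $\Phi$ has a unique minimizer, by compactness and strict convexity [8, Propositions 2.3 and 2.6].

The PDHG method has step sizes $\lambda,\sigma>0$, which we call admissible if $\lambda\sigma\le1$. It starts from $h^{(0)}=h^n\in\dot H^1$ and $\phi^{(0)}=0$, and sets

$$
\begin{aligned}
h^{(m+1)}&=\operatorname*{arg\,min}_{h\in\dot H^1}\ \frac1{2\tau}\|h-h^n\|^2_{H^{-1}_M}+\int\nabla h\cdot\phi^{(m)}+\frac1{2\lambda}\|\nabla(h-h^{(m)})\|_2^2,\\
\phi^{(m+1)}&=P\big(\phi^{(m)}+\sigma\nabla(2h^{(m+1)}-h^{(m)})\big),
\end{aligned}\tag{2.1}
$$

where $P$ is the pointwise projection onto the unit ball. We write $\bar h_N=\frac1N\sum_{m=1}^Nh^{(m)}$ for the ergodic average, and define $\bar\phi_N$ likewise.

In (1.2), $\varphi_\alpha=\alpha^{-d}\varphi(\cdot/\alpha)$ for a smooth probability density $\varphi$ supported in the unit ball. Also, $\Delta_1h=\nabla\cdot\nu(h)$, where $\nu(h)=\nabla h/|\nabla h|$ if $\nabla h\neq0$ and $\nu(h)=0$ otherwise.

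### 2.2. Convergence and lower bounds

Our first result gives convergence at and above the threshold.

**Theorem 2.1.** *Let $d\in\{2,3,4\}$, $q_d\le q\le\infty$, and $\gamma=1/q_d-1/q$. Suppose that*

1. *$h^n\in\dot H^1\cap L^\infty$;*
2. *$M\in L^1$ and $\|1/M\|_q\le L$, where $L\ge1$.*

*Then, for each $\varepsilon\in(0,1)$, there are admissible step sizes for which $\Phi(\bar h_N)-\Phi(h^{n+1})\le\varepsilon$ for all $N\ge N_*$, where*

$$N_*=e^{cL^4}\varepsilon^{-3/2}. \tag{2.2}$$

*If $q>q_d$, one may instead take*

$$N_*=c\,L^{1/(2\gamma)}\varepsilon^{-1-1/\gamma}. \tag{2.3}$$

*The constant $c$ depends only on $d,q,\tau$, and an upper bound for $\|\nabla h^n\|_2+\|h^n\|_\infty$.*

We state the lower bounds in the following terms.

**Definition 2.2.** Let $\kappa\in(0,1/4)$. The method is *$\kappa$-stalled for $N$ iterations* at $h^n$ if $\Phi(h^n)\ge1$,

$$\Phi(h^{n+1})\le\kappa\,\Phi(h^n),\qquad\text{and}\qquad \Phi(h)\ge(1-\kappa)\,\Phi(h^n)$$

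for all admissible step sizes and all convex combinations $h$ of the iterates $h^{(m)}$, $m\le N$.

In this case, both the iterates and their averages have objective error greater than $1/2$.

**Theorem 2.3.** *Let $d\in\{2,3,4\}$, $\tau>0$, $\kappa\in(0,1/4)$, and $M(h)=h+1$. There is a continuous $g\in W^{2,1}\cap\dot H^1$, smooth and greater than $-1$ away from the origin, with $1/M(g)\in L^q$ for all $0<q<q_d$, such that the following hold.*

1. *For $h^n=g$, the method is $\kappa$-stalled for every number of iterations. In fact,*
$$\Phi(h^{n+1})\le\kappa\,\Phi(h^n),\qquad \Phi(h)\ge(1-\kappa)\,\Phi(h^n)\quad\text{for all }h\in\bigcup_{p>d'}L^p .$$
2. *For $h^n=(1-\mu)g$ and small $\mu>0$, so that $M\ge\mu$, the method is $\kappa$-stalled for $N_\mu$ iterations. As $\mu\to0$, we have $N_\mu\to\infty$ and*
$$N_\mu\ge\exp\big(c\,\|1/M\|_{q_d}^{1/31}\big),$$
*with $c>0$ independent of $\mu$. If $d\le3$, then also, for each $q>q_d$,*
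$$N_\mu\ge\mu^{-q_d/2+o(1)}\ge\|1/M\|_q^{1/(2\gamma)-o(1)} .$$

**Theorem 2.4.** *Let $d\in\{2,3\}$, $\tau>0$, and $\kappa\in(0,1/4)$. There are smooth, mean zero heights $g_\alpha$, converging in $C^\infty$ as $\alpha\to0$, such that $M=M_\alpha(g_\alpha)$ satisfies*

$$\|M\|_\infty=O(1),\qquad \|1/M\|_q=O(1)\ \text{ for }0<q<q_d,\qquad \|1/M\|_{q_d}=O(|\log\alpha|^{31}),$$

*and the method is $\kappa$-stalled at $h^n=g_\alpha$ for $\alpha^{-d/2+o(1)}$ iterations.*

*Remark 2.5 (two dimensions).* When $d=2$, the embedding $W^{2,1}\subset H^1\cap L^\infty$ and mollification give $\|\nabla h^n\|_2+\|h^n\|_\infty\le C\|\nabla h^n\|_{TV}$. Thus (2.2) holds under the hypotheses $M,1/M\in L^1$ and $\nabla h^n\in BV$ used in [8]. Theorem 2.1 also covers $M_\alpha$ for fixed $\alpha$, since $|\log M_\alpha|\le\|\nabla\varphi\|_1/\alpha$.

*Remark 2.6 (other solvers).* Theorem 2.3(1) is a property of $\Phi$, so it applies to every solver that produces bounded or $H^1$ heights. It also shows that $h^{n+1}$ lies in no $L^p$ with $p>d'$, although $h^n$ is continuous. By contrast, the step with the exact Wasserstein distance satisfies a maximum principle [4].

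*Remark 2.7 (higher dimensions).* For $d\ge5$, no finite $q$ suffices. Extend the four dimensional $g$ so that it is constant in the remaining variables. Averaging over those variables does not increase $\Phi$ or the $H^1_M$ norm of a test function, so the gap in Theorem 2.3(1) persists for all $h\in L^2$.

## 3. Proof of convergence

We first record two estimates for the iterates. The second will be used for the lower bounds.

**Lemma 3.1** (estimates for the iterates). *Let $h^n\in\dot H^1$ and $\lambda\sigma\le1$. Then*

1. *$\Phi(\bar h_N)\le\Phi(v)+\frac1N\big(\lambda^{-1}\|\nabla(v-h^n)\|_2^2+\sigma^{-1}\big)$ for all $v\in\dot H^1$;*
2. *$\|\nabla(h^{(m)}-h^n)\|_2\le m\|\nabla h^n\|_2$ for all $m$.*

*Proof.* For $|\phi|\le1$, let $\mathcal L(h,\phi)=\int\nabla h\cdot\phi+\frac1{2\tau}\|h-h^n\|^2_{H^{-1}_M}$. The operator $\nabla:\dot H^1\to L^2$ has norm one, so [5, Theorem 1] gives

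$$\mathcal L(\bar h_N,\phi)-\mathcal L(v,\bar\phi_N)\le\frac1N\Big(\frac{\|\nabla(v-h^n)\|_2^2}\lambda+\frac{\|\phi\|_2^2}\sigma\Big).$$

Taking the supremum over $|\phi|\le1$ proves item 1.

For item 2, we use the proximal point form of the method [9]. For $Z=(h,\phi)$, define a Hilbertian seminorm by

$$\|Z\|_*^2=\langle\mathsf LZ,Z\rangle:=\frac{\|\nabla h\|_2^2}\lambda-2\int\nabla h\cdot\phi+\frac{\|\phi\|_2^2}\sigma\ \ge\ \frac{\|\nabla h-\lambda\phi\|_2^2}\lambda .$$

Let $Z_m=(h^{(m)},\phi^{(m)})$ and $D_m=Z_m-Z_{m-1}$. The optimality conditions for (2.1) say that $-\mathsf LD_m\in\mathcal A(Z_m)$, where $\mathcal A$ is the monotone saddle point operator of $\mathcal L$. Hence $\langle\mathsf L(D_m-D_{m+1}),D_{m+1}\rangle\ge0$, so $\|D_m\|_*$ is nonincreasing. Since $Z_1=(h^n,P(\sigma\nabla h^n))$, it follows that $\|Z_m-Z_0\|_*\le m\sqrt\sigma\|\nabla h^n\|_2$. Thus

$$\omega_m:=\nabla(h^{(m)}-h^n)-\lambda\phi^{(m)}\quad\text{satisfies}\quad\|\omega_m\|_2\le m\|\nabla h^n\|_2 .$$

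Finally, $\psi=h^{(m+1)}-h^n$ minimizes $\frac1{2\tau}\|\psi\|^2_{H^{-1}_M}+\frac1{2\lambda}\|\nabla\psi-\omega_m\|_2^2$. Differentiating along $t\psi$ at $t=1$ gives $\|\nabla\psi\|_2^2\le\int\omega_m\cdot\nabla\psi$, so $\|\nabla\psi\|_2\le\|\omega_m\|_2$. ∎

The exponent $q_d$ enters through Hölder's inequality,

$$\|\nabla f\|_{2q/(q+1)}\le\|1/M\|_q^{1/2}\|f\|_{H^1_M}. \tag{3.1}$$

For $q=q_d$, the exponent on the left is $d/2$. If $\|1/M\|_{q_d}\le L$, the Sobolev inequalities therefore give

$$\|f\|_d\le CL^{1/2}\|f\|_{H^1_M},\qquad \|v\|_{d'}\le C\|v\|_{TV}, \tag{3.2}$$

for functions that have mean zero or vanish on at least half of the torus. We now use the fact that $d$ and $d'$ are conjugate exponents to bound the minimizer.

**Proposition 3.2** (boundedness of the minimizer). *Let $d\in\{2,3,4\}$, $h^n\in BV\cap L^\infty$, $M\in L^1$, and $\|1/M\|_{q_d}\le L$. Set $\mathcal E=\|h^n\|_{TV}$ and $\Theta=1+\mathcal EL/\tau$. Then, with $C=C(d)$,*

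$$\|h^{n+1}\|_\infty\le e^{C\Theta^4}\max\{\mathcal E,\|h^n\|_\infty\}.$$

*Proof.* We may assume $\mathcal E>0$. Write $h=h^{n+1}$. Let $V$ be the completion of $C^\infty$ under $\|f\|_{H^1_M}+|\int f|$, which embeds in $W^{1,d/2}$ by (3.1). This space is closed under truncation, since truncations of smooth approximants are Lipschitz, are bounded in $V$, and converge in $L^d$.

By the Riesz representation theorem and (3.2), there is a mean zero $u\in V$ with

$$\tau\int M\nabla u\cdot\nabla f=\int(h^n-h)f\quad\text{for all }f\in V. \tag{3.3}$$

The first variation of $\Phi$ at $h$ gives

$$\|v\|_{TV}\ge\|h\|_{TV}+\int u(v-h)\quad\text{for all }v\in BV. \tag{3.4}$$

Here $v$ need not have mean zero, because $\int u=0$. From $\Phi(h)\le\mathcal E$ we obtain $\|h\|_{TV}\le\mathcal E$ and $\tau\|u\|^2_{H^1_M}\le2\mathcal E$. Thus, by (3.2),

$$Y:=(|h|/\mathcal E)^{d'}+|u|^d\quad\text{satisfies}\quad\int Y\le A:=C\Theta^{d/2}.$$

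Let $a\in(0,1/2)$ and $s_0=\max\{1,(\|h^n\|_\infty/\mathcal E)^{d'}\}$. Since $\int_0^\infty|\{Y>s\}|\,ds\le A$, there is $s\in[s_0,s_0e^{A/a}]$ for which $G=\{Y>s\}$ satisfies $s|G|\le a$. Let $h_1$ be the truncation of $h$ at $\pm\mathcal Es^{1/d'}$, and let $u_1$ be the truncation of $u$ at $\pm s^{1/d}$. The remainders $h_2=h-h_1$ and $u_2=u-u_1$ vanish outside $G$, and

$$|G|\le\tfrac12,\qquad\|u_1\|_{L^d(G)}\le a^{1/d},\qquad\|h^n-h_1\|_{L^{d'}(G)}\le2\mathcal Ea^{1/d'}.$$

Take $v=h_1$ in (3.4) and use the coarea formula. Then take $f=u_2$ in (3.3). This gives

$$\|h_2\|_{TV}\le\int uh_2,\qquad\tau\|u_2\|^2_{H^1_M}=\int(h^n-h)u_2. \tag{3.5}$$

When we add these relations, the terms $\int u_2h_2$ cancel:

$$
\begin{aligned}
\|h_2\|_{TV}+\tau\|u_2\|_{H^1_M}^2&\le\int u_1h_2+\int(h^n-h_1)u_2\\
&\le Ca^{1/d}\|h_2\|_{TV}+C\mathcal EL^{1/2}a^{1/d'}\|u_2\|_{H^1_M}.
\end{aligned}
$$

If $Ca^{1/d}\le1$, it follows that $\|u_2\|_d\le C\Theta a^{1/d'}$. The first relation in (3.5) now yields

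$$\|h_2\|_{TV}\le C\big(a^{1/d}+\Theta a^{1/d'}\big)\|h_2\|_{TV}.$$

Choosing $a$ to be a small multiple of $\Theta^{-d'}$, we conclude that $h_2=0$. Hence $\|h\|_\infty\le\mathcal Es^{1/d'}$. The result follows, since $A/a\le C\Theta^{d/2+d'}\le C\Theta^4$. ∎

*Proof of Theorem 2.1.* Let $h=h^{n+1}$ and $v=h*\varphi_\delta$, where in this proof $\varphi$ is a fixed even mollifier. The constant $c$ may increase from line to line. Since $\|v\|_{TV}\le\|h\|_{TV}$ and $\|h-h^n\|^2_{H^{-1}_M}\le2\tau\mathcal E$, we have

$$\Phi(v)\le\Phi(h)+\varepsilon/2\qquad\text{whenever}\qquad\|v-h\|_{H^{-1}_M}\le\varepsilon/c. \tag{3.6}$$

If, in addition, $\lambda\ge\|\nabla(v-h^n)\|_2$ and $\sigma=1/\lambda$, Lemma 3.1(1) allows us to take $N_*=4\lambda/\varepsilon$. It remains to choose $\delta$ and $\lambda$.

To prove (2.2), note that $\|1/M\|_1\le\|1/M\|_{q_d}\le L$. For smooth $f$,

$$\int(v-h)f=\int h\,(f*\varphi_\delta-f)\le\delta\|h\|_\infty\|\nabla f\|_1\le\delta\|h\|_\infty L^{1/2}\|f\|_{H^1_M}.$$

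Furthermore, $\|\nabla v\|_2^2\le\|\nabla v\|_1\|\nabla v\|_\infty\le C\mathcal E\|h\|_\infty/\delta$. By Proposition 3.2, we may therefore satisfy (3.6) with $\delta=\varepsilon e^{-cL^4}$, and then take $\lambda=e^{cL^4}\varepsilon^{-1/2}$.

To prove (2.3), let $p=2q/(q+1)\in(d/2,2]$, so that $2-d/p=d\gamma/2$. The pointwise estimate $|f*\varphi_\delta-f|\le C(|x|^{1-d}1_{|x|<\delta})*|\nabla f|$ and Young's inequality give

$$\|f*\varphi_\delta-f\|_d\le C\delta^{2-d/p}\|\nabla f\|_p .$$

With (3.1) and $\|h\|_{d'}\le C\mathcal E$, this shows $\|v-h\|_{H^{-1}_M}\le cL^{1/2}\delta^{d\gamma/2}$. Also, $\|\nabla v\|_2\le C\mathcal E\delta^{-d/2}$. We may thus take $\delta^{d\gamma/2}=\varepsilon/(cL^{1/2})$ and $\lambda=c(L^{1/2}/\varepsilon)^{1/\gamma}$. ∎

## 4. A chain of insulated combs

In this section, $d\in\{2,3,4\}$, we identify $\mathbb T^d$ with $(-\frac12,\frac12]^d$, and $k$ is a large integer. Constants $C$ depend only on $d$. Through Proposition 4.4, the notation $o(\cdot)$ refers to $k\to\infty$ and is uniform in the index $J\ge k$.

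### 4.1. Geometry and weight

For $j\ge k-1$, define

$$w_j=2^{-j},\qquad K_j=3j^2,\qquad\ell_j=K_jw_j,\qquad s_j=\sum_{i>j}\ell_i=3(j^2+4j+6)w_j .$$

Consider the adjacent cubes $T_j$ and their left layers $S_j$,

$$T_j=[s_j,s_j+\ell_j)\times[0,\ell_j)^{d-1},\qquad S_j=[s_j,s_j+w_j)\times[0,\ell_j)^{d-1}.$$

For $j\ge k$, we divide $T_j$ into

$$E_j=\{x\in T_j\setminus S_j:\ \lfloor x_2/w_j\rfloor\notin3\mathbb Z\},\qquad F_j=T_j\setminus E_j .$$

Thus $E_j$ consists of teeth of width $2w_j$ attached to $S_{j-1}$, while $F_j$ consists of $S_j$ and teeth of width $w_j$ attached to it. In particular,

$$\frac{|F_j|}{|E_j|}=\frac12\cdot\frac{K_j+2}{K_j-1}. \tag{4.1}$$

Let $B$ be the open ball with radius $R=\sqrt k\,w_k$ and center $x_B=(s_{k-1}+w_k,\frac32\ell_k,\dots,\frac32\ell_k)$. Let $\tilde B$ be the union of the dyadic cubes of side $w_k$ that meet $B$. The combs are the disjoint sets

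$$\Omega_k=E_k\cup S_{k-1}\cup\tilde B,\qquad\Omega_j=E_j\cup F_{j-1}\quad(j>k).$$

Each $\Omega_j$ lies in $\{\ell_j\le|x|\le10\ell_j\}$ and is a union of dyadic cubes of side $w_j$. Each of its rows in the $x_1$ direction is an unbroken string of at most $CK_j$ cubes that crosses $S_{j-1}$.

Next, we define the insulating layers. Set $\theta_j=j^{-15}$ and $\delta_j=\theta_jw_j$. On $\Omega_j$, let $r(x)=\min\{w_j,\operatorname{dist}(x,\partial\Omega_j)\}$, and put

$$\Gamma_j=\{x\in\Omega_j:r\le\delta_j\},\qquad\Gamma_j'=\{x\in\Omega_j:r\le3\delta_j\}.$$

These sets lie within $3\delta_j$ of the faces of the grid, so $|\Gamma_j'|\le C\theta_j\ell_j^d$.

Choose smooth cutoffs $\zeta_j$ that equal one on $\Omega_j\setminus\Gamma_j'$, vanish outside $\Omega_j\setminus\Gamma_j$, and satisfy $|\nabla^i\zeta_j|\le C\delta_j^{-i}$ for $i\le2$. Let $\xi$ be a smooth cutoff at scale $\ell_k$ that equals one for $|x|\le10\ell_k$ and vanishes for $|x|\ge20\ell_k$. Our model weight is

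$$W=W_0+\frac{1-\xi}k,\qquad W_0=\xi\,\frac{2^k|x|^{4-d}}{|\log|x||^{30}}+\sum_{j\ge k}m_j\zeta_j,\qquad m_j=k^{13}2^kj^{-1/2}\ell_j^{4-d}.$$

The sequence $b_j=2^k\theta_j^2\ell_j^{4-d}$ decreases to zero, and

$$W\ge m_j\ \text{ on }\Omega_j\setminus\Gamma_j',\qquad W\ge b_j/C\ \text{ on }\Omega_j,\qquad W\le Cb_j\ \text{ on }\Gamma_j. \tag{4.2}$$

For $0<|x|\le20\ell_k$ and $i=0,1,2$, we also have

$$W\ge|x|^{4-d}|\log|x||^{-30},\qquad|\nabla^iW_0|\le2^k|x|^{4-d-i}|\log|x||^C. \tag{4.3}$$

The weight $W$ is smooth and positive away from the origin, and it is continuous there because $m_j\to0$. Integrating (4.3) gives

$$W\in W^{2,1}\cap H^1,\qquad 1/W\in L^q\ \ (q<q_d),\qquad\int W\le\frac2k,\qquad\|W\|_{TV}=o(1). \tag{4.4}$$

Finally, let $\rho$ be a smooth probability density that is radially nonincreasing about $x_B$, is constant for $|x-x_B|\le R-5w_k$, and vanishes for $|x-x_B|\ge R-3w_k$. Then $\rho\le CR^{-d}$ and, by the coarea formula,

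$$\|\rho\|_{TV}=(1+o(1))\,U,\qquad U:=d/R=d\,2^kk^{-1/2}. \tag{4.5}$$

### 4.2. An unbounded competitor

We now show that the bump $\rho$ can be removed at cost $o(U)$. We begin with a Poincaré inequality that gives little weight to the insulating layers.

**Lemma 4.1** (Poincaré inequality on a comb). *For each smooth $f$ and $j\ge k$, there is a constant $c_j$ such that*

$$\int_{\Omega_j}|f-c_j|\le C\int_{\Omega_j}\big(K_j+K_j^21_{S_{j-1}}\big)\,r\,|\nabla f| .$$

*Proof.* On a bounded Lipschitz domain $D$, Boas and Straube [2] proved that

$$\int_D|f-f_D|\le C_D\int_D\operatorname{dist}(x,\partial D)|\nabla f|,$$

where $f_D$ is the average of $f$ and $C_D$ is scale invariant. Write $I(Q)=\int_Qr|\nabla f|$ for each grid cube $Q\subset\Omega_j$. Applying the inequality to $Q$, and to the union of two cubes $Q,Q'\subset\Omega_j$ with a common face, gives

$$\int_Q|f-f_Q|\le CI(Q),\qquad w_j^d|f_Q-f_{Q'}|\le C\big(I(Q)+I(Q')\big).$$

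Let $\pi Q$ be the first cube of $S_{j-1}$ in the row of $Q$. Summing along rows,

$$\sum_Qw_j^d|f_Q-f_{\pi Q}|\le CK_j\int_{\Omega_j}r|\nabla f| .$$

The distinct cubes $\pi Q$ form a full $(d-1)$-dimensional grid $\mathcal G$, with $2K_{j-1}$ cubes on a side. Let $c_j$ be the mean of $f$ over their union. The discrete Poincaré inequality on $\mathcal G$ gives

$$\sum_{Q'\in\mathcal G}w_j^d|f_{Q'}-c_j|\le CK_j\int_{S_{j-1}}r|\nabla f| .$$

Each $Q'\in\mathcal G$ has at most $CK_j$ preimages under $\pi$, which completes the proof. ∎

**Lemma 4.2** (removal of the bump). *There is a mean zero $\psi\in BV$ such that $\|\rho+\psi\|_{TV}=o(U)$, and $\|\psi\|^2_{H^{-1}_M}=o(U)$ whenever $M\ge W/2$ on $\bigcup_j\Omega_j$.*

*Proof.* Define

$$\psi=-\rho+\sum_{j\ge k}A_j1_{T_j},\qquad A_k|E_k|=1,\qquad A_{j+1}|E_{j+1}|=-A_j|F_j| .$$

Then $\psi$ vanishes outside the combs and has integral zero on each of them. By (4.1) and $\sum K_j^{-1}<\infty$, we have $|A_j|\le C2^kw_j\ell_j^{-d}$. Therefore

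$$\|\rho+\psi\|_{TV}\le C\sum_{j\ge k}|A_j|\ell_j^{d-1}\le C2^k\sum_{j\ge k}K_j^{-1}\le C2^k/k=o(U).$$

Since $\rho\le CR^{-d}\le Ck^6\ell_k^{-d}$, we have $|\psi|\le Ck^62^kw_j\ell_j^{-d}$ on every $\Omega_j$. Applying Lemma 4.1 on each comb, we obtain $\int\psi f\le\int\eta|\nabla f|$ for smooth $f$, where

$$\eta=Ck^62^k\sum_{j\ge k}w_j\ell_j^{-d}\big(K_j+K_j^21_{S_{j-1}}\big)\,r\,1_{\Omega_j}.$$

We use $r\le w_j$ and $|S_{j-1}|\le C\ell_j^d/K_j$ on the whole comb, and $r\le3\theta_jw_j$ on $\Gamma_j'$. This gives

$$\int_{\Omega_j}\eta^2\le Ck^{12}4^kK_j^{-1}\ell_j^{4-d},\qquad\int_{\Gamma_j'}\eta^2\le Ck^{12}4^k\theta_j^3\ell_j^{4-d}.$$

By the Cauchy–Schwarz inequality and (4.2),

$$\|\psi\|^2_{H^{-1}_M}\le2\int\frac{\eta^2}W\le C2^k\sum_{j\ge k}\big(k^{-1}j^{-3/2}+k^{12}j^{-15}\big)\le C2^kk^{-3/2}=o(U).\qquad∎$$

### 4.3. A potential that detects the gap

To bound $\Phi$ from below, we place alternating potentials on the combs. For $J\ge k$, define the Lipschitz function

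$$u_J=\sum_{j=k}^JU_j\min\{1,r/\delta_j\}1_{\Omega_j},\qquad U_j=(-2)^{j-k}U .$$

Note that $|U_j|w_j=d/\sqrt k$ for every $j$.

**Lemma 4.3** (cancellation between combs). *For every mean zero $v\in BV$,*

$$\int vu_J\le(1+o(1))\|v\|_{TV}+|U_J|\int_{T_J}|v| .$$

*Proof.* Call a function $\omega$ negligible if $|\int v\omega|\le o(1)\|v\|_{TV}$ for all such $v$. By the Sobolev inequality, this holds if $\|\omega\|_d=o(1)$.

It also holds if $\omega$ is bounded and, for some $i$, its primitives $\int_{-1/2}^t\omega\,dx_i$ are uniformly $o(1)$. Indeed, in that case $\omega=\partial_iz+\bar\omega$, where $\bar\omega$ is the average in $x_i$, $z$ is periodic, and both are uniformly $o(1)$.

By the definition of the combs,

$$u_J=U1_B+U_J1_{E_J}+\sum_{j=k}^JU_j1_{S_{j-1}}+\sum_{j=k}^{J-1}U_j\big(1_{E_j}-2\cdot1_{F_j\setminus S_j}\big)+\omega, \tag{4.6}$$

where $|\omega|\le U|1_{\tilde B\setminus S_{k-1}}-1_B|+\sum_j|U_j|1_{\Gamma_j}$. This remainder is negligible, since

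$$\|\omega\|_d^d\le C\frac{w_k}R+C\sum_{j\ge k}K_j^d\theta_j=o(1).$$

A line in the $x_1$ direction meets $S_{j-1}$ for a set of consecutive indices $j$, and the integrals $U_jw_{j-1}=\pm2d/\sqrt k$ alternate in sign. Hence the first sum in (4.6) is negligible.

A line in the $x_2$ direction meets at most one $T_j$. Inside that cube, the second sum is $3w_j$-periodic in $x_2$ with mean zero, so its primitive is $O(k^{-1/2})$. Hence it too is negligible.

Finally, write $y=x-x_B$, and fix a smooth cutoff $\xi_0(y)$ that equals one for $|y|\le1/8$ and vanishes for $|y|\ge1/4$. The field $z=\xi_0\min\{R^{-1},R^{d-1}|y|^{-d}\}\,y$ satisfies $|z|\le1$ and $\nabla\cdot z=U1_B+O(R^{d-1})$. Thus $U\int_Bv\le(1+o(1))\|v\|_{TV}$. ∎

Combining the last two lemmas gives the estimate on which all of our lower bounds rest.

**Proposition 4.4.** *Given $\tau>0$ and $\kappa\in(0,1/4)$, the following holds for all sufficiently large $k$ and all $J\ge k$. Suppose $h^n\in BV$ has mean zero, $0<M\in L^1$, and*

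$$\|h^n-\rho\|_{TV}\le\frac U{\sqrt k},\qquad M\ge\frac W2\ \text{ on }\bigcup_{j\ge k}\Omega_j,\qquad M\le2(W+b_J)\ \text{ on }\bigcup_{j=k}^J\Gamma_j. \tag{4.7}$$

*Then $\Phi(h^n)\ge1$, $\Phi(h^{n+1})\le\kappa\Phi(h^n)$, and, for every $h\in L^1$,*

$$\Phi(h)\ge\Big(1-\frac\kappa2\Big)\Phi(h^n)-2^J\int_{T_J}|h-h^n| . \tag{4.8}$$

*Proof.* By (4.5), $\Phi(h^n)=(1+o(1))U$. By Lemma 4.2, $\Phi(h^n+\psi)=o(U)$. This proves the first two claims.

For (4.8), we may assume $\Phi(h)<\infty$. The gradient of $u_J$ vanishes outside $\Gamma_k\cup\dots\cup\Gamma_J$, and $M\le Cb_j$ on each of these sets $\Gamma_j$. Hence

$$\|u_J\|_{H^1_M}^2\le C\sum_{j\ge k}b_j\frac{U_j^2}{\delta_j^2}\theta_j\ell_j^d\le C2^k\sum_{j\ge k}\theta_jK_j^4\le C2^kk^{-6}=o(U).$$

Also, $\|u_J\|_1+|U_J||T_J|\le C\sum_{j\ge k}K_j\ell_j^{d-1}=o(1)$.

Apply Lemma 4.3 to $v=\rho-1+h-h^n$, which has mean zero and satisfies $\|v\|_{TV}\le\|h\|_{TV}+o(U)$. Since $u_J=U$ on the support of $\rho$, and $\rho=0$ on $T_J$,

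$$
\begin{aligned}
U&=\int vu_J+\int u_J-\int(h-h^n)u_J\\
&\le(1+o(1))\|h\|_{TV}+|U_J|\int_{T_J}|h-h^n|+\frac1{2\tau}\|h-h^n\|^2_{H^{-1}_M}+\frac\tau2\|u_J\|^2_{H^1_M}+o(U)\\
&\le(1+o(1))\Phi(h)+2^J\int_{T_J}|h-h^n|+o(U).
\end{aligned}
$$

This gives (4.8) for large $k$. ∎

**Corollary 4.5.** *Fix $k$ as in Proposition 4.4. Consider data satisfying (4.7), with $\|\nabla h^n\|_2$ bounded independently of $J$. Then the method is $\kappa$-stalled for $2^{(d/2-o(1))J}$ iterations as $J\to\infty$.*

*Proof.* Let $h$ be a convex combination of $h^{(0)},\dots,h^{(N)}$. By Lemma 3.1(2) and the Hölder and Sobolev inequalities,

$$2^J\int_{T_J}|h-h^n|\le C_p\,2^J\ell_J^{\,d-d/p}N\|\nabla h^n\|_2\qquad\text{for }2\le p<\frac{2d}{d-2},$$

where the upper limit is $\infty$ if $d=2$. As $p$ approaches this limit, $d-d/p\to d/2+1$. So, for each $s<d/2$, the left side is at most $\kappa/2$ when $N\le2^{sJ}$ and $J$ is large. We conclude by (4.8) and $\Phi(h^n)\ge1$. ∎

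## 5. Proof of the lower bounds

It remains to satisfy (4.7) when $M$ is determined by $h^n$. In both cases, we will use that

$$\|1/(W+\mu)\|_{q_d}\le C_kJ^{31}\qquad\text{for }\mu\ge b_{J+1}. \tag{5.1}$$

For $d=4$, this is immediate from the definition of $b_{J+1}$. For $d\le3$, we split the integral at $|x|=\ell_{J+1}$ and use (4.3):

$$\int(W+\mu)^{-q_d}\le C_k+\int_{\ell_{J+1}<|x|<20\ell_k}\frac{|\log|x||^{30q_d}}{|x|^d}\,dx+C\ell_{J+1}^d\,b_{J+1}^{-q_d}\le C_kJ^{30q_d+1}.$$

### 5.1. Linear mobility

*Proof of Theorem 2.3.* Fix a large $k$, and define

$$g=\Big(1-\int W\Big)\rho+W-1 .$$

The stated regularity and integrability follow from (4.4). For $0\le\mu\le1/k$ and $h^n=(1-\mu)g$, the mobility is $M=\mu+(1-\mu)(1+g)$. Thus $M\ge(W+\mu)/2$ everywhere, and $M\le W+\mu$ on every $\Gamma_j$, where $\rho$ vanishes. Moreover,

$$\|h^n-\rho\|_{TV}\le\frac3k\|\rho\|_{TV}+\|W\|_{TV}\le\frac U{\sqrt k}.$$

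Hence (4.7) holds whenever $\mu\le b_J$.

If $\mu=0$, then (4.8) holds for every $J$. For $h\in L^p$ with $p>d'$, we have $d-d/p>1$, so

$$2^J\int_{T_J}|h-g|\le2^J\ell_J^{\,d-d/p}\|h-g\|_p\to0\quad\text{as }J\to\infty .$$

Since $H^1\subset L^p$ for some $p>d'$, this proves item 1.

For small $\mu>0$, let $J$ be the largest integer with $b_J\ge\mu$. Corollary 4.5 gives $N_\mu=2^{(d/2-o(1))J}$, and (5.1) gives the first bound in item 2. If $d\le3$, then $\mu=2^{-(4-d+o(1))J}$, so $N_\mu=\mu^{-q_d/2+o(1)}$. Finally, by (5.1) and $M\ge\mu$,

$$\|1/M\|_q\le\|1/M\|_{q_d}^{q_d/q}\,\mu^{-(1-q_d/q)}\le\mu^{-q_d\gamma-o(1)},$$

which gives the last bound. ∎

### 5.2. Regularized exponential mobility

The mobility $M_\alpha(h)$ depends only on the direction of $\nabla h$. On a facet, this direction can be prescribed by an arbitrarily small perturbation.

**Lemma 5.1** (prescribing the mobility). *Let $z$ be a continuous vector field with $|z|\le1$, and with $z=\nu(\rho)$ wherever $\nabla\rho\ne0$. Then there are smooth, mean zero functions $h_i\to\rho-1$ in $C^\infty$ such that, for each $\alpha>0$, $\log M_\alpha(h_i)\to-\varphi_\alpha*\nabla\cdot z$ uniformly.*

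*Proof.* Since $d\ge2$, every vector in the unit ball is the average of two unit vectors. Hence $z$ is the weak-* limit of unit vector fields $z_i$, each constant on the cells of a cubic grid. On each cell, multiply the linear function $z_i\cdot x$ by a cutoff that equals one on most of the cell. Summing over cells, we obtain $p_i\in C^\infty$ with $\nabla p_i=z_i$ outside a set of measure $1/i$.

As $t\downarrow0$, $\nu(\rho+tp_i)$ converges pointwise to $z$ on $\{\nabla\rho\ne0\}$, and it equals $\nu(p_i)$ elsewhere. So, for $t_i\downarrow0$ sufficiently fast, $h_i=\rho-1+t_i(p_i-\int p_i)$ converges in $C^\infty$ and $\nu(h_i)\to z$ weak-*. Convolution with $\nabla\varphi_\alpha$ turns this into uniform convergence. ∎

*Proof of Theorem 2.4.* For $\mu\in(0,1)$, set $f_\mu=\xi\log(W+\mu)$. We first construct a field $z$, as in Lemma 5.1, for which $-\nabla\cdot z$ is close to $f_\mu$ outside $B$.

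By (4.3), $|f_\mu|\le C|\log|x||$ on its support, so $\|f_\mu\|_{2d}\le Ck\ell_k^{1/2}$. By elliptic regularity and Morrey's inequality, the field $z_1=\nabla(-\Delta)^{-1}(f_\mu-\int f_\mu)$ is continuous. For large $k$, uniformly in $\mu$, it satisfies

$$-\nabla\cdot z_1=f_\mu-\int f_\mu,\qquad\|z_1\|_\infty+\Big|\int f_\mu\Big|\le2^{-k/3}.$$

Let $R_1=R-5w_k$, $R_2=R-3w_k$, and $R_3=R-2w_k$. With $y$ and $\xi_0$ as in the proof of Lemma 4.3, define

$$z_0=-\xi_0\,\beta(|y|)\frac y{|y|},\qquad\beta(t)=\begin{cases}t/R_1,&t\le R_1,\\1,&R_1\le t\le R_2,\\(R_2/t)^{1/2},&R_2\le t\le R_3,\\\beta(R_3)(R_3/t)^{d-1},&t\ge R_3.\end{cases}$$

Then $1/(CR)\le-\nabla\cdot z_0\le C/R$ for $|y|<R_3$, and $\nabla\cdot z_0=O(R^{d-1})$ elsewhere.

Let $\chi=0$ for $|y|\le R_2$, $\chi=1$ for $|y|\ge R_3$, and $\chi=(1-\beta(|y|))/(1-\beta(R_3))$ in between. Since $1-\beta(R_3)\ge1/(C\sqrt k)$, we have

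$$\chi\le C\sqrt k\,(1-|z_0|),\qquad|\nabla\chi|\le C\sqrt k/R .$$

Consequently, $z=z_0+\chi z_1$ satisfies the hypotheses of Lemma 5.1 for large $k$. Furthermore,

$$-\nabla\cdot z=f_\mu+\omega,\qquad\omega=-\nabla\cdot z_0-(1-\chi)f_\mu-\chi\int f_\mu-\nabla\chi\cdot z_1 .$$

For $|y|<R_3$, the last three terms of $\omega$ are $o(1/R)$ as $k\to\infty$, since $|f_\mu|\le Ck$ there. Thus, for large $k$ and all $\mu\in(0,1)$,

$$0\le\omega\le C/R\ \text{ for }|y|<R_3,\qquad|\omega|\le1/10\ \text{ elsewhere}. \tag{5.2}$$

We now fix $k$ and send $\alpha\to0$. Let $J$ be the largest integer with $2^{-J-2\sqrt J}\ge\alpha$, and set $\mu=b_J$ and $t_J=2^{-J-\sqrt J}$.

For $|x|\le3t_J$, inequality (4.3) and $d\le3$ give $W=o(\mu)$, so that $f_\mu=\log\mu+o(1)$. For $|x|\ge t_J$, inequality (4.3) gives $\alpha|\nabla f_\mu|\le C_kJ^C\alpha/t_J=o(1)$. Therefore

$$\|\varphi_\alpha*f_\mu-f_\mu\|_\infty\to0. \tag{5.3}$$

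By Lemma 5.1, we may choose a smooth, mean zero $g_\alpha$ so that $M=M_\alpha(g_\alpha)$ satisfies

$$\|g_\alpha-(\rho-1)\|_{C^J}\le1/J,\qquad\|\log M-\varphi_\alpha*(f_\mu+\omega)\|_\infty\le1/10 .$$

For small $\alpha$, (5.2) and (5.3) then give

$$\tfrac12(W+\mu)^\xi\le M\le C_k\ \text{ on }\mathbb T^d,\qquad M\le2(W+\mu)^\xi\ \text{ for }|y|\ge R-w_k .$$

Since $(W+\mu)^\xi\ge\min\{1,W+\mu\}$, the asserted bounds on $M$ and $1/M$ follow from (4.4) and (5.1).

On the combs we have $\xi=1$, and every $\Gamma_j$ lies in $\{|y|\ge R-w_k\}$, so (4.7) holds. By Corollary 4.5, the method is $\kappa$-stalled for $2^{(d/2-o(1))J}=\alpha^{-d/2+o(1)}$ iterations. ∎
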